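# Exact Batch-Size Conditions for the Mini-Batch Stochastic Halpern Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch stochastic Halpern algorithm approximates the fixed point of a nonexpansive mapping that is nearest to the initial point. Iiduka proved its mean-square convergence for bounded variance and rapidly increasing batch sizes. We determine exactly which batch sizes are needed, in any separable Hilbert space. For every integrable law dominating the noise, we give a necessary and sufficient condition for convergence in $L^q$, $1\le q\le 2$, and another for convergence both in mean and almost surely. This settles the heavy-tailed case left open by Iiduka. We also analyze batches that do not grow. If the sampled mappings are nonexpansive and share a fixed point, two samples per iteration suffice, whereas one does not. For a constant batch size, the iterates converge in Wasserstein distance to the invariant law nearest to the initial point whenever an invariant law with finite second moment exists.

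## 1 Introduction

### 1.1 Fixed point approximation methods

Let $T$ be a nonexpansive mapping on a real Hilbert space $H$ with $\mathrm{Fix}(T)\ne\emptyset$. Let $x^\star$ be the projection of $x_0\in H$ onto $\mathrm{Fix}(T)$. The Halpern algorithm [2] is
$$y_0=x_0,\qquad y_{k+1}=\alpha_kx_0+(1-\alpha_k)T(y_k).\tag{1}$$
Wittmann [3, Theorem 2] proved that $\|y_k-x^\star\|\to0$ if $\alpha_k\in(0,1]$ satisfies
$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k|\alpha_{k+1}-\alpha_k|<\infty.\tag{2}$$
We assume (2) throughout.

### 1.2 Mini-batch stochastic fixed point approximation methods

When $T=\mathbb E[T_\xi]$ is expensive to evaluate, one draws $b_k$ fresh independent copies $\boldsymbol\xi_k=(\xi_{k,1},\dots,\xi_{k,b_k})$ of $\xi$ and computes
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)T_{\boldsymbol\xi_k}(x_k),\qquad T_{\boldsymbol\xi_k}:=\frac1{b_k}\sum_{i=1}^{b_k}T_{\xi_{k,i}}.\tag{3}$$
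Iiduka [1, Theorem 3.1] considered finitely many nonexpansive mappings on $\mathbb R^d$ with uniformly bounded variance. His theorem gives $\mathbb E\|x_k-x^\star\|^2\to0$ under
$$\frac1{b_k}\le\alpha_k^2,\qquad\sum_k\frac1{\sqrt{b_k}}<\infty.\tag{4}$$

Three other works are closely related.

- Bravo and Contreras [5] obtain almost-sure convergence in smooth finite-dimensional spaces when the mean errors are summable.
- Colao and Foglia [6] study the gradient version in Hilbert space. They prove almost-sure convergence under summable variances, the analogue of $\sum_k1/b_k<\infty$. They also treat a schedule with nonsummable variances by a block argument that uses moments of order greater than four.
- Shehu [7, Lemma 4.1] bounds the mean-square deviation from the exact iteration under bounded variance.

Bounds on the residual $\|x-T(x)\|$, which is a different criterion, are given in [8–10] and elsewhere. For common fixed points, Madariaga [11] reaches the projection by a stochastic Haugazeau method. Hermer, Luke, and Sturm [12] study invariant laws of random iterations without an anchor.

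### 1.3 Motivation

The convergence conditions above are only sufficient. Moreover, [1] asks whether (3) converges under heavy-tailed noise, and it reports experiments with a constant batch size that its theorem does not cover. We therefore look for the exact conditions on $(b_k)$, and for the limit of (3) when $b_k$ is constant.

### 1.4 Contribution

#### 1.4.1 Necessary and sufficient conditions

Divide the iterations into blocks of total step size about one:
$$t_k:=\sum_{j<k}\alpha_j,\qquad I_m:=\{k:m\le t_k<m+1\},\qquad v_m:=\sum_{k\in I_m}\frac1{b_k}.$$
For the problems of [1], with or without the variance assumption, we show that (3) always converges in mean square **if and only if**
$$v_m\to0,\tag{5}$$
and always converges almost surely **if and only if**
$$\sum_m e^{-\epsilon/v_m}<\infty\quad\text{for every }\epsilon>0.\tag{6}$$
Condition (4) implies $\sum_mv_m<\infty$, and hence both (5) and (6).

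These are special cases of Theorems 3.1 and 3.2, which give the exact conditions for each noise law and arbitrary deterministic batch sizes. For $\alpha_k=(k+1)^{-a}$ and $b_k=\lceil(k+1)^c\rceil$, where $0<a\le1$ and $c>0$, condition (4) means $c>2$. The exact conditions are as follows.

| Noise | Convergence | Exact condition |
|---|---|---|
| finite variance | mean square | $c>a$ |
| bounded | almost sure | $c>a$ |
| finite $p$-th moment, $1<p<2$ | $L^p$ | $c\ge a/(p-1)$ |
| finite $p$-th moment, $p>1$ | almost sure | $c>a$ and $c\ge1/(p-1)$ |

Theorem 3.4 shows that (5) is also necessary for each individual problem of [1] whose noise at $x^\star$ is not orthogonal to $\mathrm{Fix}(T)-x^\star$.

#### 1.4.2 Batch sizes that do not grow

Theorem 4.1 proves convergence for arbitrary $b_k\ge2$ when the sampled mappings are nonexpansive and have a common fixed point. It also shows that batch size one can fail. Theorem 4.2 identifies the limit for constant batch sizes without assuming a common fixed point.

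#### 1.4.3 Origin of the techniques

Comparison with the exact iteration is used in [6, 7]. Under uniformly bounded variance, the sufficiency of (5) follows quickly from the recursions there. Our almost-sure criteria are modeled on the strong laws of Prokhorov [13], Nagaev [14], and Jamison, Orey, and Pruitt [15]. The proofs use Pinelis's hyperbolic-cosine inequality [16], a Fuk–Nagaev estimate [17], a stopping argument of Hoffmann-Jørgensen type (see [18]), and backward iteration of random mappings (see [19]).

### Notation and definitions

We write $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. The symbol $\mathbb E_k$ denotes expectation given $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{k-1}$. For $1\le q\le2$, let $\phi_q(t)=\min\{t^2,t^q\}$.

Put $k_m=\min I_m$ and $\pi_{m,k}=\prod_{j=k_m}^{k-1}(1-\alpha_j)$. The sums $\sum_{k\in I_m}\alpha_k$ are at most $2$ and tend to $1$. Hence $\pi_{m,k_{m+1}}\to e^{-1}$, and for large $m$,
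$$\tfrac13\le\pi_{m,k}\le1\quad(k_m\le k\le k_{m+1}),\qquad \pi_{m,k_{m+1}}\le\tfrac12.\tag{7}$$

## 2 Stochastic Nonexpansive Fixed Point Problem

Fix a random variable $\zeta\ge0$ with $0<\mathbb E\zeta<\infty$.

**Problem 2.1.** Let $H$ be a real separable Hilbert space, let $x_0\in H$, and let $\xi$ take values in a standard Borel space. Let $T_\xi(x)\in H$ be jointly measurable and integrable for each $x$, and put $T(x)=\mathbb E[T_\xi(x)]$. Assume:

- **(A1)** [Nonexpansivity of the mean] $T$ is nonexpansive.
- **(A2)** [Domination of the noise] For all $x\in H$ and $t\ge0$,
$$\mathrm P\big(\|T_\xi(x)-T(x)\|>t(1+\|x\|)\big)\le\mathrm P(\zeta>t).$$
- **(A3)** [Existence of a fixed point] $\mathrm{Fix}(T)\ne\emptyset$.

Find $x^\star=P_{\mathrm{Fix}(T)}(x_0)$.

We denote the class of all such problems by $\mathcal P(\zeta)$. Convergence *on* $\mathcal P(\zeta)$ means convergence to $x^\star$ for every problem in the class. The noise at the solution is $Z:=T_\xi(x^\star)-x^\star$.

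### 2.1 Discussion of assumptions with examples

If $T_\xi$ is $L_\xi$-Lipschitz with $\mathbb EL_\xi<\infty$, then (A2) holds with $\zeta=1+L_\xi+\|T_\xi(0)-T(0)\|$. In particular, every problem of [1] satisfies (A2) with a constant $\zeta$.

Our second example is the *translation problem*
$$H=\mathbb R,\qquad x_0=0,\qquad T_\xi(x)=x+\xi,\tag{8}$$
where $\xi$ is symmetric and $|\xi|$ has the law of $\zeta$. It belongs to $\mathcal P(\zeta)$, and $x^\star=0$. For $\zeta=1$, it consists of the two mappings $x\mapsto x\pm1$ and satisfies all the assumptions of [1].

### 2.2 Mini-batch stochastic mapping

The first proposition lets us estimate batch averages without a finite variance.

**Proposition 2.1.** *Let $1\le q\le2$ and $h,z\in H$.*

(i) *If $r>0$ and $\|h\|\le r$, then*
$$(r^2+2\langle h,z\rangle+\|z\|^2)^{q/2}\le r^q\big(1+qr^{-2}\langle h,z\rangle+6\phi_q(\|z\|/r)\big).$$

(ii) *The function $V(x)=(1+\|x\|^2)^{q/2}$ satisfies $\phi_q(\|x\|)\le4(V(x)-1)$. For independent centered $X_1,\dots,X_b$,*
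$$\mathbb E\phi_q\Big(\Big\|\sum_iX_i\Big\|\Big)\le24\sum_i\mathbb E\phi_q(\|X_i\|).$$

(iii) (Pinelis [16]) *For bounded centered $X$, we have $\mathbb E\cosh\|h+X\|\le\cosh\|h\|\;\mathbb E\cosh(2\|X\|)$.*

*Proof.* (i) By scaling, take $r=1$. For $\|z\|\le1$, use $(1+u)^{q/2}\le1+qu/2$. For $\|z\|>1$, the left side is at most $4\|z\|^q$, and $q|\langle h,z\rangle|\le2\|z\|^q$.

(ii) We have $V(x)-1\ge(\sqrt2-1)\|x\|^2$ for $\|x\|\le1$, and $V(x)-1\ge(1-2^{-1/2})\|x\|^q$ otherwise. Next, apply (i) with $r^2=1+\|h\|^2$. Since $r^q\phi_q(t/r)\le\phi_q(t)$ for $r\geq1$, we get
$$\mathbb EV(h+X_i)\le V(h)+6\mathbb E\phi_q(\|X_i\|).$$
Adding the $X_i$ one at a time proves the claim.

(iii) The function $g(t)=\cosh\varrho(t)$, where $\varrho(t)=\|h+tX\|$, is smooth. Wherever $\varrho>0$, we have $\varrho''\ge0$ and $\varrho\varrho''+\varrho'^2=\|X\|^2$. Since $\sinh\varrho\le\varrho\cosh\varrho$,
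$$g''(t)\le\|X\|^2g(t)\le\|X\|^2e^{t\|X\|}g(0)\qquad(t\ge0).$$
Thus $g(1)\le g'(0)+g(0)(e^{\|X\|}-\|X\|)$. Finally, $\mathbb Eg'(0)=0$ and $e^s-s\le2\cosh s-1\le\cosh2s$. ∎

When each sample is nonexpansive, only the variance at a reference point matters, provided the batch has at least two samples.

**Proposition 2.2.** *Suppose each $T_\xi$ is nonexpansive and $\mathbb E\|Z\|^2<\infty$. Then*
$$\mathbb V[T_\xi(x)-T_\xi(y)]\le\|x-y\|^2-\|T(x)-T(y)\|^2,\tag{9}$$
*and a batch $\boldsymbol\xi$ of size $b\ge2$ satisfies*
$$\mathbb E\|T_{\boldsymbol\xi}(x)-T(y)\|^2\le\|x-y\|^2+\frac{\mathbb V[T_\xi(y)]}{b-1}.\tag{10}$$

*Proof.* Inequality (9) follows from $\mathbb V[X]=\mathbb E\|X\|^2-\|\mathbb EX\|^2$. Denote its left side by $s^2$, and put $\sigma^2=\mathbb V[T_\xi(y)]$. The left side of (10) equals $\|T(x)-T(y)\|^2+\mathbb V[T_\xi(x)]/b$. Now use (9) and
$$\frac{\mathbb V[T_\xi(x)]}b\le\frac{(s+\sigma)^2}b\le s^2+\frac{\sigma^2}{b-1}.\qquad∎$$

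## 3 Mini-Batch Stochastic Halpern Algorithm

Let $(x_k)$ and $(y_k)$ be generated by (3) and (1). Put
$$\Delta_k=x_k-y_k,\qquad h_k=T(x_k)-T(y_k),\qquad Y_{k,i}=\frac{T_{\xi_{k,i}}(x_k)-T(x_k)}{b_k(1+\|x_k\|)},$$
and $L=2+\sup_k\|y_k\|$. Then
$$\Delta_{k+1}=(1-\alpha_k)(h_k+\eta_k),\qquad\|h_k\|\le\|\Delta_k\|,\qquad\eta_k:=(1+\|x_k\|)\sum_iY_{k,i}.\tag{11}$$
Given the past, the $Y_{k,i}$ are i.i.d. and centered, and $\|Y_{k,i}\|$ is stochastically dominated by $\zeta/b_k$. By Wittmann's theorem, it is enough to study whether $\Delta_k\to0$.

### 3.1 Convergence in $L^q$

We begin with a lemma on real sequences.

**Lemma 3.1.** *Let $u_k\in[0,\infty)$.*

(i) *Let $0<\delta\le1/4$. Suppose that, for all large $m$,*
$$u_k\le\pi_{m,k}u_{k_m}+\delta(1+u_{k_m})\qquad(k_m\le k\le k_{m+1}).\tag{12}$$
*Then $\limsup u_k\le6\delta$.*

(ii) *Suppose $u_{k+1}\le(1-\alpha_k)u_k+c_k(1+u_k)$, where $c_k\ge0$ and $c:=\limsup_m\sum_{k\in I_m}c_k<1/10$. Then $\limsup u_k\le12c$.*

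*Proof.* (i) By (7), eventually $u_{k_{m+1}}\le\frac34u_{k_m}+\delta$. So $\limsup u_{k_m}\le4\delta$, and (12) gives the claim.

(ii) Since $1+u_{k+1}\le(1+c_k)(1+u_k)$, we have $1+u_k\le2(1+u_{k_m})$ on $I_m$ for large $m$. Unrolling the recursion gives (12) for every $\delta\in(2c,1/4]$. ∎

The next lemma records two consequences of convergence.

**Lemma 3.2.**

(i) *Suppose each $T_\xi$ is nonexpansive and $\mathrm P(Z\ne0)>0$. If $x_k\to x^\star$ in probability, then $b_k\to\infty$.*

(ii) *For problem (8), put $S_m=\sum_{k\in I_m}\sum_i\xi_{k,i}/b_k$. If $x_k\to0$ in $L^q$ or almost surely, then $S_m\to0$ in the same sense.*

*Proof.* (i) We have $T_{\boldsymbol\xi_k}(x_k)=(x_{k+1}-\alpha_kx_0)/(1-\alpha_k)\to x^\star$ in probability. By nonexpansivity, $T_{\boldsymbol\xi_k}(x^\star)\to x^\star$ in probability as well. If $b_k=b$ infinitely often, then a sum of $b$ independent copies of $Z$ vanishes almost surely. This forces $Z=0$ almost surely.

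(ii) For large $m$, the recursion gives
$$S_m=x_{k_{m+1}}-x_{k_m}+\sum_{k\in I_m}\frac{\alpha_k}{1-\alpha_k}x_{k+1},$$
and the sums of the coefficients are bounded. ∎

Define
$$g_k(q)=b_k\,\mathbb E\phi_q(\zeta/b_k),\qquad G_m(q)=\sum_{k\in I_m}g_k(q).$$

**Theorem 3.1.** *Let $1\le q\le2$. The following are equivalent:*

(a) *$\mathbb E\|x_k-x^\star\|^q\to0$ for every problem in $\mathcal P(\zeta)$;*

(b) *$\mathbb E|x_k|^q\to0$ for problem (8);*

(c) *$G_m(q)\to0$.*

*Proof.* Clearly (a) implies (b).

(c)⇒(a). Condition (c) forces $\mathbb E\zeta^q<\infty$, so every $g_k(q)$ is finite. Put $r_k=(1+\|\Delta_k\|^2)^{1/2}$. Since $1+\|x_k\|\le Lr_k$, Proposition 2.1(ii) gives
$$\mathbb E_k\phi_q(\|\eta_k\|/r_k)\le24L^2g_k(q).$$
By (11), $1+\|h_k+\eta_k\|^2\le r_k^2+2\langle h_k,\eta_k\rangle+\|\eta_k\|^2$. Proposition 2.1(i) therefore yields
$$\mathbb E_kV(h_k+\eta_k)\le\big(1+144L^2g_k(q)\big)V(\Delta_k).$$
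The function $V-1$ is convex and vanishes at $0$. Hence $u_k=\mathbb EV(\Delta_k)-1$ satisfies $u_0=0$ and
$$u_{k+1}\le(1-\alpha_k)u_k+144L^2g_k(q)(1+u_k).$$
Lemma 3.1(ii) gives $u_k\to0$. Finally, $\mathbb E\|\Delta_k\|^q\le(4u_k)^{q/2}+4u_k\to0$.

(b)⇒(c). Enumerate the independent symmetric summands of $S_m$ as $X_1,X_2,\dots$, and put $Q_m=\sum_jX_j^2$. Khintchine's inequality, applied given the $|X_j|$, yields $\mathbb EQ_m^{q/2}\le C\,\mathbb E|S_m|^q$. The right side tends to $0$ by Lemma 3.2(ii).

Separating the last index $j$ with $\sum_{i<j}X_i^2\le1$ from the earlier ones gives
$$\sum_j\phi_q(|X_j|)\,\mathbf 1\Big\{\sum_{i<j}X_i^2\le1\Big\}\le\min\{Q_m,1\}+Q_m^{q/2}\le2Q_m^{q/2}.$$
Taking expectations and using independence, we obtain $G_m(q)\,\mathrm P(Q_m\le1)\le2\mathbb EQ_m^{q/2}$. Since $\mathrm P(Q_m\le1)\to1$, (c) follows. ∎

For $q=2$, the proof of sufficiency uses (A2) only through a bound $\mathbb V[T_\xi(x)]\le\sigma^2(1+\|x\|)^2$. Thus it also covers every oracle with uniformly bounded variance.

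### 3.2 Almost-sure convergence

For $\epsilon>0$, define
$$J_m(\epsilon)=\sum_{k\in I_m}b_k\mathrm P(\zeta>\epsilon b_k),\qquad
\rho_m(\epsilon)=\inf_{\lambda>0}e^{-3\epsilon\lambda}\prod_{k\in I_m}\Big(\mathbb E\cosh\big(\lambda\min\{\zeta/b_k,\epsilon\}\big)\Big)^{b_k}.$$
The first quantity accounts for a single large sample, and the second for the accumulation of small ones. Together they control the nonlinear iteration on a block.

**Lemma 3.3.** *Suppose $G_m(1)\to0$. Let $A=12L$, $0<\delta\le1/4$, and $\epsilon=\delta/(4A)$. For all large $m$, the sequence $u_k=\|\Delta_k\|$ satisfies (12) with probability at least $1-J_m(\epsilon)-2\rho_m(\epsilon)$.*

*Proof.* Take $m$ so large that (7) holds and $3LG_m(1)/\epsilon\le A\epsilon$. Put $r=1+\|\Delta_{k_m}\|$ and $w_k=\Delta_k/(r\pi_{m,k})$. By (11), for $k\in I_m$,
$$w_{k+1}=\tilde h_k+a_k\sum_iY_{k,i},\qquad\|\tilde h_k\|\le\|w_k\|,\qquad a_k=\frac{1+\|x_k\|}{r\pi_{m,k}},$$
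where $\tilde h_k$ and $a_k$ are determined by the past. We have $\|w_{k_m}\|<1$, and $a_k\le3L$ whenever $\|w_k\|\le2$.

Let $Y'_{k,i}=Y_{k,i}\mathbf 1\{\|Y_{k,i}\|\le\epsilon\}$ and $\beta_k=\mathbb E_kY'_{k,1}$. Since $Y_{k,1}$ is centered and $t\mathbf 1\{t>\epsilon\}\le\phi_1(t)/\epsilon$,
$$b_k\|\beta_k\|\le g_k(1)/\epsilon.$$
Fix $\lambda>0$. On $\{\|w_k\|\le2\}$, convexity of $\cosh$ and (A2) give
$$\mathbb E_k\cosh(2\lambda a_k\|Y'_{k,i}-\beta_k\|)\le\mathbb E_k\cosh(4\lambda a_k\|Y'_{k,i}\|)\le\gamma_k:=\mathbb E\cosh\big(A\lambda\min\{\zeta/b_k,\epsilon\}\big).$$
Let $\Omega_k$ be the event that $Y'_{k,i}=Y_{k,i}$ for all $i$. On this event,
$$w_{k+1}=\tilde h_k+a_k\sum_i(Y'_{k,i}-\beta_k)+a_kb_k\beta_k.$$
Use $\cosh(s+t)\le e^t\cosh s$ for the last term, drop the indicator of $\Omega_k$, and apply Proposition 2.1(iii) $b_k$ times. On $\{\|w_k\|\le2\}$, this gives
$$\mathbb E_k\big[\mathbf 1_{\Omega_k}\cosh(\lambda\|w_{k+1}\|)\big]\le e^{3L\lambda g_k(1)/\epsilon}\,\gamma_k^{b_k}\cosh(\lambda\|w_k\|).\tag{13}$$

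Let $\tau$ be the first $k\in[k_m,k_{m+1}]$ with $\|w_k\|>\|w_{k_m}\|+\delta$. Put $\tau=k_{m+1}$ if no such crossing occurs. Before $\tau$ we have $\|w_k\|\le2$. The factors in (13) are deterministic and at least $1$, so iteration gives
$$\mathbb E\left[\frac{\cosh(\lambda\|w_\tau\|)}{\cosh(\lambda\|w_{k_m}\|)}\prod_{k_m\le k<\tau}\mathbf 1_{\Omega_k}\right]\le e^{A\epsilon\lambda}\prod_{k\in I_m}\gamma_k^{b_k}.$$
At a crossing, the ratio is at least $e^{\lambda\delta}/2$. Hence the probability that a crossing occurs while all $\Omega_k$, $k\in I_m$, hold is at most $2e^{-3\epsilon A\lambda}\prod_k\gamma_k^{b_k}$. The infimum of this bound over $\lambda$ is $2\rho_m(\epsilon)$.

The probability that some $\Omega_k$ fails is at most $J_m(\epsilon)$. If there is no crossing, then (12) holds. ∎

The translation problem satisfies a reverse estimate.

**Lemma 3.4.** *For problem (8), if $p_m:=\mathrm P(|S_m|>\epsilon)<1/4$, then $\rho_m(\epsilon)\le8p_m$.*

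*Proof.* Let $X_j$ be the summands of $S_m$. Put $X_j'=\operatorname{sign}(X_j)\min\{|X_j|,\epsilon\}$ and $S'=\sum_jX'_j$. The product in the definition of $\rho_m(\epsilon)$ equals $\mathbb Ee^{\lambda S'}$. For every $l$,
$$\mathrm P\Big(\max_n\sum_{l<j\le n}X'_j>\epsilon\Big)\le\mathrm P\Big(\Big|\sum_{j>l}X_j'\Big|>\epsilon\Big)\le2p_m.$$
The first step is Lévy's inequality. The second is the contraction principle [18, Theorem 4.4], applied given the $|X_j|$. It states that multiplying the terms of a Rademacher sum by numbers in $[-1,1]$ at most doubles its two-sided tail probabilities.

Take $\theta\in(2p_m,1/2)$. Read the $X_j'$ in order, and close a segment as soon as its sum exceeds $\epsilon$. By independence, the number $N$ of closed segments satisfies $\mathrm P(N\ge n)\le\theta^n$. Each closed segment has sum at most $2\epsilon$, so $S'\le2\epsilon N+\epsilon$.

Choose $\lambda$ with $e^{2\epsilon\lambda}=1/(2\theta)$. Then
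$$\mathbb Ee^{\lambda S'}\le e^{\epsilon\lambda}\sum_{n\ge0}(2\theta)^{-n}\theta^n=2e^{\epsilon\lambda}.$$
Thus $\rho_m(\epsilon)\le2e^{-2\epsilon\lambda}=4\theta$. Let $\theta\downarrow2p_m$. ∎

Lemmas 3.3 and 3.4 give the exact criterion.

**Theorem 3.2.** *Algorithm (3) converges both in $L^1$ and almost surely on $\mathcal P(\zeta)$ if and only if $G_m(1)\to0$ and*
$$\sum_m\big(J_m(\epsilon)+\rho_m(\epsilon)\big)<\infty\quad\text{for every }\epsilon>0.\tag{14}$$
*Moreover, almost-sure convergence for problem (8) alone implies (14) and (6).*

*Proof.* Theorem 3.1 deals with $L^1$. Suppose $G_m(1)\to0$ and (14) holds. Lemma 3.3, the Borel–Cantelli lemma, and Lemma 3.1(i) give $\limsup\|\Delta_k\|\le6\delta$ almost surely, for each $\delta\in(0,1/4]$. So $\Delta_k\to0$ almost surely.

Conversely, suppose $x_k\to0$ almost surely for (8). The $S_m$ are independent and tend to $0$ almost surely, so $\sum_mp_m<\infty$. Lemma 3.4 gives $\sum_m\rho_m(\epsilon)<\infty$.

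Lévy's inequality also gives $\mathrm P(\max_j|X_j|>\epsilon)\le2p_m$. Hence, almost surely, only finitely many of the independent events $\{|\xi_{k,i}|>\epsilon b_k\}$ occur. It follows that $\sum_mJ_m(\epsilon)<\infty$.

To prove (6), let $\mu=\mathbb E\zeta/2$ and $\epsilon\le\mu/9$. By Lemma 3.2(i), $b_k\to\infty$, so $\mathbb E\min\{\zeta/b_k,\epsilon\}\ge\mu/b_k$ for large $k$. Use Jensen's inequality and $\log\cosh s\ge\phi_1(s)/3$. For large $m$, the logarithm of the product in $\rho_m(\epsilon)$ is then at least
$$\frac13\sum_{k\in I_m}\min\{\lambda^2\mu^2/b_k,\lambda\mu\}\ge\frac13\min\{\lambda^2\mu^2v_m,\lambda\mu\}.$$
Minimizing over $\lambda$ gives $\rho_m(\epsilon)\ge\exp(-27\epsilon^2/(4\mu^2v_m))$. Since $\epsilon$ is arbitrarily small, (6) follows. ∎

If $\mathbb E\zeta^2<\infty$, then (6) implies $G_m(1)\le v_m\mathbb E\zeta^2\to0$. In that case, the theorem characterizes almost-sure convergence by itself.

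### 3.3 Concrete batch-size conditions

We now evaluate the criteria on moment classes.

**Theorem 3.3.**

(i) [Finite variance] *Let $\mathbb E\zeta^2<\infty$. Mean-square convergence on $\mathcal P(\zeta)$ is equivalent to (5).*

(ii) [Bounded noise] *Let $\zeta$ be bounded. Almost-sure convergence on $\mathcal P(\zeta)$ is equivalent to (6).*

(iii) [Heavy tails in $L^p$] *Let $1\le p<2$. Convergence in $L^p$ on $\mathcal P(\zeta)$ for every $\zeta\in L^p$ is equivalent to (5) together with $\sup_m\sum_{k\in I_m}b_k^{1-p}<\infty$. For $p=1$, no batch sizes satisfy this.*

(iv) [Almost-sure convergence with $p$ moments] *Let $1<p<\infty$. Almost-sure convergence on $\mathcal P(\zeta)$ for every $\zeta\in L^p$ is equivalent to (6) together with*
$$B(t):=\sum_{k:\,b_k\le t}b_k=O(t^p)\qquad(t\to\infty).\tag{15}$$

*Proof.* (i) This follows from $G_m(2)=v_m\mathbb E\zeta^2$.

(ii) Necessity is part of Theorem 3.2. Suppose (6) holds and $\zeta\le K$. Then $v_m\to0$, so $G_m(1)\to0$ and eventually $J_m(\epsilon)=0$. From $\cosh s\le e^{s^2/2}$, we get $\rho_m(\epsilon)\le\exp(-9\epsilon^2/(2K^2v_m))$, which is summable.

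(iii) Put $W_m=\sum_{k\in I_m}b_k^{1-p}$. Sufficiency follows by letting $m\to\infty$ and then $K\to\infty$ in
$$G_m(p)\le K^2v_m+W_m\mathbb E[\zeta^p\mathbf 1\{\zeta>K\}].$$
The choice $\zeta=1$ shows that (5) is necessary. If $(W_m)$ is unbounded, take $m_1<m_2<\cdots$ with $W_{m_j}\ge2^j$, and put $s_j=\max_{k\in I_{m_j}}b_k$. Let $\zeta$ have the law
$$\sum_{j\ge1}2^{-j}s_j^{-p}\,\delta_{s_j},\quad\text{with the remaining mass at }0.\tag{16}$$
Then $\mathbb E\zeta^p=1$, but $G_{m_j}(p)\ge2^{-j}W_{m_j}\ge1$. For $p=1$, we have $W_m=|I_m|\to\infty$.

(iv) Condition (6) is necessary by (ii). If (15) fails, choose $s_j\ge1$ with $B(s_j)\ge2^js_j^p$ and use (16). Then $\sum_mJ_m(1/2)\ge\mathbb EB(\zeta)=\infty$, so almost-sure convergence fails for (8).

Now assume (6) and (15). Since $B$ vanishes on $(0,1)$,
$$\sum_mJ_m(u)\le\mathbb EB(\zeta/u)\le Cu^{-p}\qquad(u>0).\tag{17}$$
Fix $\epsilon>0$ and $s=p+2$, and put
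$$a_m=\sum_{k\in I_m}b_k\mathbb E\min\{\zeta/b_k,\epsilon\}^2=\int_0^\epsilon2uJ_m(u)\,du,$$
$$d_m=\epsilon^{-s}\sum_{k\in I_m}b_k\mathbb E\min\{\zeta/b_k,\epsilon\}^s=\epsilon^{-s}\int_0^\epsilon su^{s-1}J_m(u)\,du.$$
By (17), $\sum_md_m<\infty$. If $p<2$, then also $\sum_ma_m<\infty$. If $p\ge2$, then $a_m\le v_m\mathbb E\zeta^2$. In both cases, $\sum_me^{-c/a_m}<\infty$ for all $c>0$. Taking $\epsilon=1$ and using (17) again, we obtain
$$G_m(1)=a_m+\int_1^\infty J_m(u)\,du\to0.$$

It remains to bound $\rho_m(\epsilon)$. For $0\le t\le\epsilon$,
$$\cosh(\lambda t)-1\le e^s\lambda^2t^2+(t/\epsilon)^se^{\lambda\epsilon}.$$
Indeed, the first term suffices when $\lambda t\le s$. Otherwise the second does, since $e^y/y^s$ increases for $y\ge s$. Therefore,
$$\log\rho_m(\epsilon)\le-3\epsilon\lambda+e^s\lambda^2a_m+d_me^{\lambda\epsilon}.$$
For large $m$, choose $\lambda=\min\{\epsilon e^{-s}/a_m,\ \epsilon^{-1}\log(1/d_m)\}>0$. Then
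$$\rho_m(\epsilon)\le e^{1-2\epsilon\lambda}\le e\big(\exp(-2\epsilon^2e^{-s}/a_m)+d_m^2\big).$$
This is summable, so Theorem 3.2 applies. ∎

For the polynomial schedules of Section 1.4, we have $\sum_{k\in I_m}b_k^{-\beta}\asymp k_m^{a-c\beta}$, $k_m\ge m$, and $B(t)\asymp t^{1+1/c}$. This gives the table there.

Next, suppose $\alpha_kb_k$ is nondecreasing. Writing $v_m=\sum_{k\in I_m}\alpha_k/(\alpha_kb_k)$ shows that
$$(5)\iff\alpha_kb_k\to\infty,\qquad\qquad(6)\iff\alpha_kb_k/\log t_k\to\infty.$$
The second equivalence uses the fact that a nonincreasing summable sequence is $o(1/m)$. For $\alpha_k=1/(k+1)$, the two conditions become $b_k/k\to\infty$ and $b_k/(k\log\log k)\to\infty$.

Finally, every sequence $b_k\to\infty$ satisfies (5) for suitable step sizes, for example $\alpha_k=\max\{(k+1)^{-1},\sup_{j\ge k}b_j^{-1/2}\}$.

### 3.4 Necessity for individual problems

The necessity of (5) extends well beyond the translation problem.

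**Theorem 3.4.** *Consider a problem in which each $T_\xi$ is nonexpansive and $\sigma^2:=\mathbb E\|Z\|^2<\infty$. Suppose that $s^2:=\mathbb E\langle Z,x^\star-z\rangle^2>0$ for some $z\in\mathrm{Fix}(T)$. Then $\mathbb E\|x_k-x^\star\|^2\to0$ if and only if (5) holds.*

*Proof.* Sufficiency follows from Section 2.1 and Theorem 3.3(i). Assume mean-square convergence. Then $w_k:=T_{\boldsymbol\xi_k}(x_k)=T(x_k)+\eta_k$ also tends to $x^\star$ in mean square.

For $K>\sigma^2/(2s^2)$, put $u=x^\star-z$ and
$$f(x)=\exp\big(K\|u\|^2-K\|x-z\|^2\big).$$
This function and its first two derivatives are bounded and continuous. It satisfies $f(T(x))\ge f(x)$, and
$$\nabla f(x^\star)=-2Ku,\qquad\nabla^2f(x^\star)[h,h]=4K^2\langle u,h\rangle^2-2K\|h\|^2.$$

Let $N_k=b_k^{-1/2}\sum_i(T_{\xi_{k,i}}(x^\star)-x^\star)$. By (9),
$$\mathbb E\|\sqrt{b_k}\,\eta_k-N_k\|^2\le\mathbb E\|x_k-x^\star\|^2\to0.$$
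The family $\|N_k\|^2$ is uniformly integrable. To see this, split $Z$ into a bounded centered part, whose normalized sums have bounded fourth moments, and a centered part of arbitrarily small variance. Hence $b_k\|\eta_k\|^2$ is uniformly integrable too.

Expand $f(w_k)$ to second order at $T(x_k)$. The linear term has mean zero. By uniform integrability, replacing the Hessian in the remainder by $\nabla^2f(x^\star)$ changes the expectation by $o(1/b_k)$. Thus
$$\mathbb Ef(w_k)\ge\mathbb Ef(x_k)+\frac{2K^2s^2-K\sigma^2+o(1)}{b_k}.$$
Since $x_{k+1}=w_k+\alpha_k(x_0-w_k)$, a first-order expansion gives
$$\mathbb Ef(x_{k+1})=\mathbb Ef(w_k)-\alpha_k\big(2K\langle u,x_0-x^\star\rangle+o(1)\big).$$
Sum over $I_m$ and use $\mathbb Ef(x_k)\to1$. We obtain
$$\limsup_mv_m\le\frac{2\langle u,x_0-x^\star\rangle}{2Ks^2-\sigma^2}.$$
Letting $K\to\infty$ proves (5). ∎

## 4 Batch Sizes That Do Not Grow

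In this section, each $T_\xi$ is nonexpansive and $\mathbb E\|Z\|^2<\infty$, as holds in [1].

### 4.1 Convergence with two samples

By Lemma 3.2(i), bounded batch sizes can give convergence to $x^\star$ only if $Z=0$ almost surely. By (9), this holds exactly when some point is fixed by almost every $T_\xi$. The next theorem shows that this condition is also sufficient once $b_k\ge2$.

**Theorem 4.1.** *Suppose $Z=0$ almost surely.*

(i) *If $b_k\ge2$ for all $k$, then $\mathbb E\|x_k-x^\star\|^2\to0$.*

(ii) *If in addition $\alpha_k\log k\to0$, then $x_k\to x^\star$ almost surely. For bounded $(b_k)$ and nonincreasing $(\alpha_k)$, this condition is necessary for almost-sure convergence on all such problems.*

(iii) *For $b_k\equiv1$, there is such a problem, with two mappings on $\mathbb R^2$, in which $\|x_k-x^\star\|\ge1$ for all $k$.*

*Proof.* (i) Translate so that $x^\star=0$. Put $D=\|x_0\|$ and $w_k=T_{\boldsymbol\xi_k}(x_k)$. By induction, $\|w_k\|\le\|x_k\|\le D$ almost surely. Hence
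$$\|x_{k+1}\|^2\le(1-\alpha_k)\|x_k\|^2+2\alpha_k\langle x_0,w_k\rangle+3D^2\alpha_k^2.\tag{18}$$

For $\theta>0$, let $z=z_\theta$ be the unique solution of $z-T(z)=\theta(x_0-z)$. Then $\|z\|\le D$, and Browder's theorem [4] states that $z_\theta\to x^\star=0$ as $\theta\downarrow0$. By (9),
$$\mathbb V[T_\xi(z)]\le\|z\|^2-\|T(z)\|^2\le2\langle z,z-T(z)\rangle\le2\theta D\|z\|.$$
Put $F_k=\|x_k-z\|^2$ and $M_k=\|w_k-T(z)\|^2-\mathbb E_k\|w_k-T(z)\|^2$. Both are bounded in absolute value by $4D^2$. Inequality (10) gives
$$\|w_k-z\|^2+2\theta\langle x_0-z,w_k-z\rangle\le\|w_k-T(z)\|^2\le F_k+2\theta D\|z\|+M_k.$$
We also have $\langle x_0-z,w_k-z\rangle\ge\langle x_0,w_k\rangle-2D\|z\|$ and $F_{k+1}\le\|w_k-z\|^2+4D^2\alpha_k$. Therefore,
$$2\langle x_0,w_k\rangle\le6D\|z\|+\theta^{-1}\big(F_k-F_{k+1}+4D^2\alpha_k+M_k\big).$$
Insert this into (18), and put $U_k=\|x_k\|^2+\alpha_kF_k/\theta$. We obtain
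$$U_{k+1}\le(1-\alpha_k)U_k+c_k+\alpha_kM_k/\theta,\tag{19}$$
where $c_k=6D\|z\|\alpha_k+C(\alpha_k^2+|\alpha_{k+1}-\alpha_k|)$ and $C$ depends only on $D$ and $\theta$.

By (2), $\sum_{k\in I_m}c_k\to6D\|z\|$. For small $\theta$, Lemma 3.1(ii) gives $\limsup\mathbb EU_k\le72D\|z_\theta\|$. Let $\theta\downarrow0$.

(ii) Define $R_0=0$ and $R_{k+1}=(1-\alpha_k)R_k+\alpha_kM_k/\theta$. For large $m$ and $k_m\le k\le k_{m+1}$,
$$R_k=\pi_{m,k}\Big(R_{k_m}+\sum_{j=k_m}^{k-1}\frac{\alpha_jM_j}{\theta\pi_{m,j+1}}\Big).$$
By (7) and the maximal Azuma–Hoeffding inequality, the probability that this sum exceeds $\delta$ in absolute value somewhere on the block is at most $2\exp(-c\delta^2/\sum_{j\in I_m}\alpha_j^2)$. Here $c>0$ depends only on $D$ and $\theta$. These bounds are summable, because $k_m\ge m$ gives $\sum_{j\in I_m}\alpha_j^2=o(1/\log m)$.

Lemma 3.1(i) now yields $R_k\to0$ almost surely. By (19), Lemma 3.1(ii) applies pathwise to $\max\{U_k-R_k,0\}$. So $\limsup\|x_k\|^2\le72D\|z_\theta\|$ almost surely, and we let $\theta\downarrow0$ along a sequence.

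For necessity, let $b_k\le b$, $H=\mathbb R$, and $x_0=1$. Sample uniformly from $T_1=0$ and $T_2=\dots=T_n=\mathrm{Id}$. If $T_1$ is not drawn during a late block $I_m$, then $x_{k_{m+1}}\ge1/2$. These events are independent. Their probabilities are at least $(1-1/n)^{b|I_m|}$, and $|I_m|\le2/\alpha_{k_{m+1}}$.

Almost-sure convergence for every $n$ therefore forces $\sum_me^{-\epsilon/\alpha_{k_m}}<\infty$ for all $\epsilon>0$. By monotonicity, $\alpha_{k_m}\log m\to0$. For $k\in I_m$ we have $k\alpha_k\le t_k<m+1$, and so
$$\alpha_k\log k\le\alpha_{k_m}\log(m+1)+\alpha_k\log(1/\alpha_k)\to0.$$

(iii) Let $x_0=(1,1)$, and sample uniformly from
$$T_1(x)=(\min\{\|x\|,1\},\,0),\qquad T_2(x)=(0,\,\min\{\|x\|,1\}).$$
Both mappings are nonexpansive and fix $0$. Since $\|T(x)\|\le\|x\|/\sqrt2$, we have $\mathrm{Fix}(T)=\{0\}$. If $\|x_k\|\ge1$ and $T_i$ is drawn, then the $i$-th coordinate of $x_{k+1}$ equals $1$. The claim follows by induction. ∎

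### 4.2 The limit for a constant batch size

Let $b_k\equiv b\ge1$. Call a law $\mu$ on $H$ *invariant* if $T_{\boldsymbol\xi}(z)\sim\mu$ whenever $z\sim\mu$ is independent of the batch $\boldsymbol\xi$. Let $\mathcal I_b$ be the set of invariant laws with finite second moment. The algorithm then solves a nearest-point problem over $\mathcal I_b$.

**Theorem 4.2.** *If $\mathcal I_b\ne\emptyset$, then $\int\|x-x_0\|^2\,d\mu(x)$ has a unique minimizer $\mu^\star$ in $\mathcal I_b$, and the law of $x_k$ converges to $\mu^\star$ in the $2$-Wasserstein distance. If $\mathcal I_b=\emptyset$, then $\sup_k\mathbb E\|x_k\|^2=\infty$.*

*Proof.* Take $\mu\in\mathcal I_b$. Kolmogorov's extension theorem provides a stationary sequence $(z_j,\boldsymbol\xi_j)_{j\in\mathbb Z}$ with i.i.d. batches, $z_j\sim\mu$, and $z_{j+1}=T_{\boldsymbol\xi_j}(z_j)$. Realize it on its path space $\Omega$, and let $\Theta$ be the measure-preserving shift that lowers every index by one. On $\mathcal H=L^2(\Omega;H)$, define
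$$\mathcal T(X)=T_{\boldsymbol\xi_{-1}}(X\circ\Theta).$$
This mapping is nonexpansive and fixes $z_0$.

Let $\mathcal H_-$ be the closed subspace of functions of $(\boldsymbol\xi_j)_{j<0}$. It is mapped into itself by $\mathcal T$. For $X\in\mathcal H_-$, the variable $X\circ\Theta$ has the law of $X$ and is independent of $\boldsymbol\xi_{-1}$. This has two consequences:

- Every fixed point of $\mathcal T$ in $\mathcal H_-$ has its law in $\mathcal I_b$.
- The iterates $X_0=x_0$, $X_{k+1}=\alpha_kx_0+(1-\alpha_k)\mathcal T(X_k)$ lie in $\mathcal H_-$, and $X_k$ has the law of $x_k$.

By Wittmann's theorem in $\mathcal H$, $X_k$ converges to $X^\star=P_{\mathrm{Fix}(\mathcal T)}(x_0)$. Hence $X^\star\in\mathcal H_-$, and its law $\mu^\star$ belongs to $\mathcal I_b$. This law is the Wasserstein limit of the laws of $x_k$, so it does not depend on $\mu$. Moreover,
$$\mathbb E\|X^\star-x_0\|^2\le\mathbb E\|z_0-x_0\|^2,$$
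with equality only if $z_0=X^\star$. Since $\mu$ was arbitrary, $\mu^\star$ is the unique minimizer.

Finally, suppose $\sup_k\mathbb E\|x_k\|^2<\infty$. Define $\mathcal T$ and $X_k$ on $\mathcal H_-$ using the batches alone. Then $(X_k)$ is bounded and $\|X_{k+1}-\mathcal T(X_k)\|_{L^2}\to0$. The function $Y\mapsto\limsup_k\|X_k-Y\|_{L^2}^2$ is continuous and strongly convex, and it does not increase under $\mathcal T$. Its unique minimizer on $\mathcal H_-$ is therefore a fixed point, so $\mathcal I_b\ne\emptyset$. ∎

In the example of Theorem 4.1(iii), $\mu^\star$ is uniform on $\{(1,0),(0,1)\}$. This law is closer to $x_0$ than the point mass at $0$, which explains why one sample fails.

## 5 Conclusion and Future Work

For the algorithm and step sizes of [1], we replaced condition (4) by necessary and sufficient conditions for each dominating noise law, including laws of infinite variance. We also showed that two samples suffice when there is a common fixed point, and we identified the limit for constant batch sizes.

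Our results are asymptotic and give no rate for $\|x_k-x^\star\|$. Two further questions remain open here. The first is to characterize almost-sure convergence without convergence in mean for a fixed law of infinite variance. The second is to determine which schedules mixing $b_k=1$ with larger batches converge when there is a common fixed point.
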